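\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\newcommand{\eps}{\varepsilon}
\newcommand{\Inf}{\operatorname{inf}}
\newcommand{\T}{\mathcal T}
\newcommand{\G}{\mathcal G}
\newcommand{\pp}{\mathsf p}
\newcommand{\rr}{\mathsf r}
\newcommand{\sss}{\mathsf s}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}

\begin{document}
\title{A Trichotomy for Maximally Permissive Decentralized Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized supervisors are maximally permissive if they keep the plant legal and no other supervisors do so while allowing strictly more. We determine for which observation patterns such supervisors can always be implemented. We consider regular prefix-closed plants and specifications, natural projections, and conjunctive fusion. A pattern lists the sets of supervisors that may be the observers of an event. It allows unobservable events, lets every supervisor observe something, and does not restrict control. There are exactly three cases. If the sets form a chain, maximally permissive finite-state supervisors can be computed for every solvable instance. If they do not, but any two incomparable sets together contain all supervisors, then terminating programs for maximally permissive supervisors can be computed, although finite memory may not suffice. For every other pattern, there is a fixed solvable instance that has no computable maximally permissive supervisors. This includes two local supervisors with a coordinator that sees only their shared events. In all cases, some maximal closed-loop language is decidable and every oracle of PA degree can implement it. For three supervisors with disjoint observations, such an oracle may be necessary.
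\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{aximal} permissiveness is the usual notion of optimality in supervisory control. In decentralized control, several supervisors observe the plant through different projections, and an event can occur only if none of them disables it. The achievable behaviors are the controllable and co-observable languages~\cite{Cieslak88,RW92}. They are not closed under union, so one looks for a legal behavior that is maximal with respect to inclusion.

For one supervisor and prefix-closed specifications, this problem is solved. Ben Hadj-Alouane et al.~\cite{BLL96} construct maximal policies, and Yin and Lafortune~\cite{YL17} construct a maximal finite-state supervisor that also respects a required lower bound. For several supervisors, Overkamp and van Schuppen~\cite{OvS00} characterized maximal solutions as strong Nash equilibria. Their procedure searches for an ordinary Nash equilibrium and has no guarantee of termination. Later constructions strengthen co-observability~\cite{CZW} or add communication~\cite{KM}, and are not maximal in general.

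The known undecidability results do not explain this situation. They rely on nonblockingness or on languages that are not prefix-closed~\cite{Tripakis04,Thistle05,Lin14}, or on other fusion rules~\cite{Yin26}. In the prefix-closed conjunctive setting, the existence of a solution is decidable. Moreover, a solvable instance has a finite-state solution, namely an infimal superlanguage~\cite{RW92,KS98}.

Masopust~\cite{Masopust} determined the asymptotic state complexity of infimal observable superlanguages. His study was motivated by examples from modular and decentralized control in which infimal superlanguages, used together with supremal sublanguages, lead to an optimal solution. We ask how far this idea can be taken. It turns out that infimal superlanguages yield maximally permissive supervisors for every observation pattern for which any method always does, and we identify these patterns.

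\paragraph*{Our contribution}
An {\em observation pattern\/} for $k$ supervisors is a family $\T$ of subsets of $\{1,\ldots,k\}$ that contains $\emptyset$ and whose union is $\{1,\ldots,k\}$. An instance has pattern $\T$ if the set of observers of each event belongs to $\T$. The number of events and their controllability are not restricted. The pattern is {\em nested\/} if it is a chain under inclusion. It is {\em covering\/} if
\[
  T\cup T'=\{1,\ldots,k\}\quad\text{for all incomparable } T,T'\in\T .
\]
For regular prefix-closed languages and conjunctive fusion, we prove the following trichotomy (Corollary~\ref{corMain}).
\begin{enumerate}
\item If $\T$ is nested, maximally permissive finite-state supervisors can be computed for every solvable instance.
\item If $\T$ is covering but not nested, terminating programs for maximally permissive supervisors can be computed for every solvable instance. Finite-state ones need not exist, and their existence is undecidable.
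\item If $\T$ is not covering, there is a fixed solvable instance that has no computable maximally permissive supervisors.
\end{enumerate}
The third statement excludes more than a synthesis algorithm. It also excludes on-line schemes and programs written by hand for that one plant.

The number of supervisors does not determine the case. All patterns with two supervisors are covering. So is, for every $k$, the pattern in which each observable event is missed by at most one supervisor. On the other hand, the pattern $\{\emptyset,\{1\},\{2\},\{1,2,3\}\}$ is not covering, although supervisor~3 sees only what both of the others see.

We also measure the failure in the third case (Theorem~\ref{thmPA}). Every solvable instance has a decidable maximal closed-loop language, and any oracle of PA degree computes supervisors for it. For one instance with three supervisors, no other oracle computes maximally permissive supervisors.

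The first dividing line is familiar from distributed synthesis, where hierarchical information makes the existence of strategies decidable~\cite{PR79,PR90,FS05,BMB}. We borrow two ideas from that area: nested sets of states as a finite description of knowledge~\cite{PR79,Meyden98}, and two agents that check each other's copy of a computation~\cite{PR79,PR90}. To our knowledge, the covering condition is new. Its sufficiency rests on a regularity property of the infimal superlanguages of single strings. Its necessity is proved by a finite-injury priority argument.

\section{Preliminaries}
Background on supervisory control can be found in~\cite{CL08} and on computability in~\cite{Soare}. We write $\overline K$ for the prefix closure of $K$ and $K/\sigma=\{s\mid s\sigma\in K\}$. The $n$th letter of a word $w$ is $w[n]$, and its prefix of length $n$ is $w[1..n]$. The $e$th partial computable function is $\varphi_e$. Languages are not assumed to be regular unless we say so.

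Supervisor $i\in\{1,\ldots,k\}$ observes an alphabet $\Sigma_i\subseteq\Sigma$ through the natural projection $P_i\colon\Sigma^*\to\Sigma_i^*$. A {\em decision\/} of supervisor $i$ is a string $v\sigma\in\Sigma_i^*\Sigma$, read as ``enable $\sigma$ after observing $v$.'' We identify a supervisor with its set $S_i$ of decisions. A string $w$ {\em uses\/} the decisions
\[
  D_i(w)=\{P_i(s)\sigma\mid s\sigma\text{ is a prefix of }w,\ \sigma\in\Sigma\},
\]
and $D_i(K)=\bigcup_{w\in K}D_i(w)$. For a plant language $L$, the closed-loop language of $S=(S_1,\ldots,S_k)$ is
\[
  L(S)=\{w\in L\mid D_i(w)\subseteq S_i\text{ for all }i\}.
\]

An {\em instance\/} $I=(L,E,B_1,\ldots,B_k)$ consists of nonempty regular prefix-closed languages $L$ and $E$, the plant and the legal language, and of regular sets $B_i$ of {\em mandatory\/} decisions. A {\em solution\/} is a language $M=L(S)\subseteq E$, where $S_i\supseteq B_i$ for all $i$. We then say that $S$ {\em implements\/} $M$. A solution is {\em maximal\/} if no solution strictly contains it, and {\em greatest\/} if it contains all solutions. An implementation is {\em finite-state\/} if every $S_i$ is regular, and {\em computable\/} if every $S_i$ is decidable.

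The classical problem $A\subseteq L(S)\subseteq E$, with a regular $A\subseteq L$ and controllable alphabets $\Sigma_{c,i}$, is the case
\[
  B_i=\Sigma_i^*(\Sigma\setminus\Sigma_{c,i})\cup D_i(A).
\]
We call such an instance {\em plain\/} if $A=\{\eps\}$. Our positive results allow arbitrary regular sets $B_i$, and our negative results use only plain instances.

Every instance with a covering pattern satisfies the following condition:
\begin{equation}\label{eqChain}
  \text{for each $i$, the sets $\Sigma_j\setminus\Sigma_i$, $1\le j\le k$, form a chain.}
\end{equation}
Otherwise, there are events in $\Sigma_j\setminus(\Sigma_l\cup\Sigma_i)$ and in $\Sigma_l\setminus(\Sigma_j\cup\Sigma_i)$, whose sets of observers are incomparable and both omit $i$. Similarly, if the pattern is nested, the alphabets $\Sigma_i$ form a chain.

\section{Known and Preliminary Results}
For $K\subseteq L$, let
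\[
  \Inf(K)=L(B_1\cup D_1(K),\ldots,B_k\cup D_k(K)).
\]
This language contains $K$ and is contained in every solution that contains $K$. For a plain instance and $K\ne\emptyset$, it is the infimal prefix-closed, controllable and co-observable superlanguage of $K$~\cite{RW90,RW92,KS98}. We call $K$ {\em safe\/} if $\Inf(K)\subseteq E$, that is, if $K$ is contained in a solution. A string $w$ is safe if $\{w\}$ is. The solutions are exactly the languages $M$ with $M=\Inf(M)\subseteq E$.

For a regular $K\subseteq L$, let $I[K]$ be the instance obtained by adding $D_i(K)$ to $B_i$, for every $i$. These sets are regular, because $D_i(K)=\bigcup_{\sigma\in\Sigma}P_i(\overline K/\sigma)\sigma$; cf.\ the quotient formula in~\cite{Masopust}. The solutions of $I[K]$ are exactly the solutions of $I$ that contain $K$. In particular, a maximal solution of $I[K]$ is a maximal solution of $I$.

Fix complete deterministic finite automata (DFAs) for $L$, $E$, and every $B_j$. Let $q(s)$ be the tuple of states reached by the first two on $s$, and by the DFA for $B_j$ on $P_j(s)$. The tuples $q(s)$, $s\in L$, are the states of a DFA $\G$ generating $L$. The state $q(s)$ determines whether $s\in E$ and whether $P_j(s)\sigma\in B_j$. Deleting the transitions that are not mandatory for all supervisors gives a DFA for $\Inf(\emptyset)$. Applying this to $I[K]$ gives the following standard facts.

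\begin{fact}\label{factReg}
For a regular $K\subseteq L$, the language $\Inf(K)$ is effectively regular, and hence safety of $K$ is decidable. A solution $M$ has a finite-state implementation if and only if it is regular. In that case, the sets $B_i\cup D_i(M)$ form one.
\end{fact}

A supervisor needs to know more than whether a given string is safe. It needs to know whether any of the possibly infinitely many strings with a given observation is safe. Condition~\eqref{eqChain} makes this decidable.

\begin{lem}\label{lemReg}
Given an instance satisfying~\eqref{eqChain}, a supervisor $i$, and a number $N$, one can compute a DFA for the set of safe strings $w\in L$ with $|P_i(w)|\le N$.
\end{lem}
\begin{IEEEproof}
Fix $w\in L$ with $|P_i(w)|\le N$, and regard it as a structure with positions $0,\ldots,|w|$. The {\em configuration\/} of a string $s\in L$ is $(q(s),p_1,\ldots,p_k)$. Here $p_j$ is the least position with $P_j(w[1..p_j])=P_j(s)$, and $p_j=\bot$ if there is none.

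The decision $P_j(s)\sigma$ is in $D_j(w)$ if and only if $p_j\ne\bot$ and $\sigma$ occurs at a position $p>p_j$ with no letter of $\Sigma_j$ strictly between $p_j$ and $p$. Appending $\sigma\in\Sigma_j$ to $s$ moves $p_j\neq\bot$ to the next letter of $\Sigma_j$ if that letter exists and is $\sigma$, and to $\bot$ otherwise. In the remaining cases, $p_j$ is unchanged. Thus, the configuration of $s\in\Inf(\{w\})$ determines whether $s\sigma\in\Inf(\{w\})$, and it determines the configuration of $s\sigma$. Both dependencies are first-order definable in $w$. The string $w$ is unsafe if and only if a configuration with an illegal state is reachable.

We show that one position suffices to describe a configuration. Let $C_j=\Sigma_j\setminus\Sigma_i$. Among the indices with $p_l\ne\bot$, choose $l$ with the largest $C_l$, which is possible by~\eqref{eqChain}. Let $p_j\ne\bot$. Since $C_j\subseteq\Sigma_j\cap\Sigma_l$, both $w[1..p_j]$ and $w[1..p_l]$ have the same projection to $C_j$ as $s$. The other letters of $\Sigma_j$ belong to $\Sigma_i$ and occur at most $N$ times in $w$. Therefore,
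\[
  d_j=|P_j(w[1..p_j])|-|P_j(w[1..p_l])|\in\{-N,\ldots,N\}.
\]
For each fixed value of $d_j$, the position $p_j$ is first-order definable from $p_l$. Hence the configuration is coded by the position $p_l$ and the tag $(q(s),d_1,\ldots,d_k)$, where $d_j=\bot$ if $p_j=\bot$. If all $p_j$ are $\bot$, we use position $0$.

There are finitely many tags, independently of $w$. For each pair of tags, the step relation between the coded configurations is a first-order relation on two positions. Reachability is therefore expressible in monadic second-order logic, with one set variable per tag. By the B\"uchi--Elgot--Trakhtenbrot theorem~\cite{Thomas97}, the words satisfying a sentence of this logic form an effectively regular language.
\end{IEEEproof}

A decision $v\sigma$ of supervisor $i$ is used by some solution if and only if there is a safe string $w=s\sigma\in L$ with $P_i(s)=v$. Under~\eqref{eqChain}, Lemma~\ref{lemReg} with $N=|v|+1$ decides this and finds such a $w$. To {\em settle\/} the decision means to replace $I$ with $I[\{w\}]$ if $w$ exists, and to leave $I$ unchanged otherwise.

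\begin{lem}\label{lemSettle}
Settling preserves solvability. Once a decision has been settled, it is mandatory or it is used by no solution, and this remains true when further decisions are settled.
\end{lem}
\begin{IEEEproof}
The string $w$ is safe and uses the decision. Further steps only enlarge the sets $B_i$ and shrink the set of solutions.
\end{IEEEproof}

\section{Finite-State Supervisors}\label{secFS}
We first show that finite memory suffices for nested patterns. The proof cuts strings at the events seen by the least informed supervisor and solves one auxiliary instance for all the pieces.

\begin{thm}[Nested patterns]\label{thmNested}
Given a solvable instance with $\Sigma_1\subseteq\cdots\subseteq\Sigma_k$, one can compute a finite-state implementation of a maximal solution.
\end{thm}
\begin{IEEEproof}
By Fact~\ref{factReg}, it suffices to compute a regular maximal solution. We use induction on $k$. For $k=0$, the only solution is $L$. Let $k\ge1$, and note that~\eqref{eqChain} holds.

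Assume first that $P_1(L)$ is finite. We settle the finitely many decisions in $D_1(L)$. By Lemma~\ref{lemSettle}, every solution $L(S)$ of the resulting instance equals $L(B_1,S_2,\ldots,S_k)$, where $B_1$ is the updated set. Hence we can remove supervisor~1 and replace the plant with $\{w\in L\mid D_1(w)\subseteq B_1\}$ without changing the solutions. The induction hypothesis applies.

{\em The auxiliary instance.} For the general case, call a state of $\G$ {\em good\/} if no illegal state can be reached from it by zero or more transitions that are mandatory for all supervisors. If $w$ belongs to a solution, then $q(w)$ is good.

A {\em $(k+1)$-type\/} is a good state. For $j=k,\ldots,1$, a {\em $j$-type\/} is a nonempty set of $(j+1)$-types such that all states occurring in it have the same $B_j$-component. A {\em header\/} is a sequence $\tau=t_1\cdots t_{k+1}$, where $t_j$ is a $j$-type and $t_{j+1}\in t_j$. We regard the finitely many types as new events. A $j$-type is observed by supervisors $j,\ldots,k$. A {\em block\/} is a string in $(\Sigma\setminus\Sigma_1)^*(\Sigma_1\cup\{\eps\})$. It is {\em complete\/} if it ends in $\Sigma_1$.

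We define an instance $\hat I$, whose objects carry hats. Its plant consists of the prefixes of the strings $\tau x$, where $\tau$ is a header and $x$ is a block executable in $\G$ from $t_{k+1}$. A string is legal if all states it visits in $\G$ are good. All decisions on types are mandatory. For $\sigma\in\Sigma$, the decision $t_1\cdots t_jv\sigma$ of supervisor $j$ is mandatory if the DFA for $B_j$ accepts $v\sigma$ from the $B_j$-component of $t_j$.

The instance $\hat I$ is solvable by the definition of good states. Its alphabets are nested, and supervisor~1 observes at most two events. By the first part, we can compute a regular maximal solution $\hat M$. It contains all headers.

{\em The language $M$.} We define sets $W_n$ of {\em entries}, starting with $W_0=\{\eps\}$. For $w\in W_n$, let $t_{k+1}(w)=q(w)$ and
\[
  t_j(w)=\{t_{j+1}(w')\mid w'\in W_n,\ P_j(w')=P_j(w)\},
\]
and let $\tau(w)=t_1(w)\cdots t_{k+1}(w)$. Let $W_{n+1}$ consist of the strings $wx$ such that $w\in W_n$, $x$ is a complete block, and $\tau(w)x\in\hat M$. By induction, all entries lead to good states and each $\tau(w)$ is a header. Let
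\[
  M=\{wx\mid w\text{ is an entry},\ x\text{ is a block},\ \tau(w)x\in\hat M\}.
\]
This is a prefix-closed subset of $L\cap E$. For entries $w,w'$ and $1\le j\le k$, we have the following.
\begin{itemize}
\item[(a)] The sequence $t_1(w)\cdots t_j(w)$ depends only on $P_j(w)$.
\item[(b)] If a header agrees with $\tau(w)$ in the first $j$ places, it equals $\tau(w'')$ for an entry $w''$ with $P_j(w'')=P_j(w)$.
\item[(c)] If blocks $x,x'$ are both complete or both incomplete, then $P_j(wx)=P_j(w'x')$ if and only if $P_j(w)=P_j(w')$ and $P_j(x)=P_j(x')$.
\end{itemize}
Items (a) and (c) hold because the alphabets are nested. For (b), the definition of $t_j(w)$ gives an entry with the same $P_j$-image that also agrees in place $j+1$, and we iterate.

For an entry $w$ and a block $x\sigma$, it follows that
\begin{multline}\label{eqTransfer}
  P_j(wx)\sigma\in B_j\cup D_j(M)\\
  \iff \hat P_j(\tau(w)x)\sigma\in\hat B_j\cup\hat D_j(\hat M).
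\end{multline}
Indeed, the mandatory decisions correspond by definition. If the left decision is the last one used by $w'x'\sigma\in M$, where $w'$ is an entry and $x'\sigma$ is a block, then $\tau(w')x'\sigma\in\hat M$ uses the right one by (c) and (a). If the right decision is the last one used by $\tau'x'\sigma\in\hat M$, then (b) gives an entry $w''$ such that $w''x'\sigma\in M$ uses the left one.

If $wx\in M$ and $wx\sigma\in\Inf(M)$, with $w$ and $x\sigma$ as above, then~\eqref{eqTransfer} gives $\tau(w)x\sigma\in\hat M$, and so $wx\sigma\in M$. Thus $\Inf(M)=M$, and $M$ is a solution.

{\em Maximality.} Suppose that $M'\supsetneq M$ is a solution. Write a shortest string of $M'\setminus M$ as $wx\sigma$, where $w$ is an entry and $x\sigma$ is a block. Then $y=\tau(w)x\sigma\in\hat L\setminus\hat M$. Since $\hat M$ is maximal, the infimal superlanguage of $\hat M\cup\{y\}$ contains a string $\tau'x'$ that ends in a state that is not good.

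Let $j\le k$ be the largest number such that $\tau'$ and $\tau(w)$ agree in the first $j$ places. For $l>j$, no decision of supervisor $l$ along $x'$ is used by $y$. Since $\tau'x'\notin\hat M$, we have $j\ge1$. By (b), $\tau'=\tau(w')$ for an entry $w'$ with $P_j(w')=P_j(w)$.

Consider a decision of supervisor $l$ along $x'$ in $\tau'x'$. If it belongs to $\hat B_l\cup\hat D_l(\hat M)$, its counterpart in $w'x'$ belongs to $B_l\cup D_l(M)$ by~\eqref{eqTransfer}. Otherwise, it is used by $y$. Then $l\le j$, and its counterpart is used by $wx\sigma$. Hence $w'x'\in\Inf(M')=M'$. This is impossible, because $q(w'x')$ is not good.

{\em Regularity.} Let $Y$ be the regular set of strings $\tau x\in\hat M$ with $x$ complete. For $y\in Y$, let $\hat t_{k+1}(y)$ be the state of $\G$ in which $y$ ends, and let
\[
  \hat t_j(y)=\{\hat t_{j+1}(y')\mid y'\in Y,\ \hat P_j(y')=\hat P_j(y)\}.
\]
Each level set of $\hat t_j$ is a Boolean combination of $Y$ and of the sets $\hat P_j^{-1}\hat P_j(Z)$, where $Z$ is a level set of $\hat t_{j+1}$. All level sets are therefore effectively regular.

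Let $w$ be an entry and $\tau(w)x\in Y$. By (a)--(c), the map $w'x'\mapsto\tau(w')x'$ sends the entries with the same $P_j$-image as $wx$ onto the strings of $Y$ with the same $\hat P_j$-image as $\tau(w)x$. Downward induction on $j$ gives $t_j(wx)=\hat t_j(\tau(w)x)$. Thus, a finite automaton computes $\tau(wx)$ from $\tau(w)x$. A DFA for $M$ runs this automaton together with a DFA for $\hat M$, and restarts both with the new header after each complete block.
\end{IEEEproof}

For the negative results, we use a standard encoding of computations by a queue. A {\em queue machine\/} over $\Delta$ consists of a word $\iota\in\Delta^+$ and a total deterministic sequential transducer $\Theta$ for which there is an infinite word $z$, the {\em trace}, with
\begin{equation}\label{eqQueue}
  z=\iota\,\Theta(z),\qquad |\iota\,\Theta(z[1..n])|>n\ \text{ for all } n\ge0 .
\end{equation}
Each letter of $z$ is thus determined by the preceding ones.

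\begin{fact}\label{factQueue}
From a deterministic Turing machine $Z$ with no input and a write-only output tape over $O$, one can construct a queue machine over some $\Delta\supseteq O$ with the following properties. The projection of its trace to $O$ is the output of $Z$. The trace is ultimately periodic if and only if $Z$ halts.
\end{fact}

Here $\iota$ is the initial configuration, padded with blanks and followed by a separator. With bounded delay, $\Theta$ rewrites each configuration into the next one, adds one blank, and inserts the letter printed in that step, if any. It erases the letters of $O$ that it reads. After reading a halting state, it outputs a fixed letter outside $O$ for each input letter. If $Z$ does not halt, the distances between separators are unbounded.

\begin{thm}[Non-nested patterns]\label{thmNonreg}
If $\T$ is not nested, there is a plain instance with pattern $\T$ whose greatest solution exists and is not regular. It is undecidable whether a solvable plain instance with pattern $\T$ has a regular maximal solution.
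\end{thm}
\begin{IEEEproof}
Choose $T,T'\in\T$ and number the supervisors so that $1\in T\setminus T'$ and $2\in T'\setminus T$. Take a queue machine with trace $z$. The events are two copies $\Delta^{(1)}$ and $\Delta^{(2)}$ of $\Delta$, observed by $T$ and $T'$, respectively, and two unobservable events $\mu,\nu$. For $j=1,2$, supervisor $j$ controls $\Delta^{(j)}$. There is no other control.

The language $E$ consists of the finite prefixes of the words
\begin{align*}
  &\mu\; d_1^{(1)}d_1^{(2)}\,d_2^{(1)}d_2^{(2)}\cdots &&\text{(copy branch)},\\
  &\nu\;\iota^{(1)}\,d_1^{(2)}y_1^{(1)}\,d_2^{(2)}y_2^{(1)}\cdots &&\text{(queue branch)},
\end{align*}
where the letters $d_n\in\Delta$ are arbitrary and $\Theta(d_1\cdots d_n)=y_1\cdots y_n$ for all $n$. In the copy branch, the letters of supervisor~1 are free and those of supervisor~2 are prescribed. In the queue branch, the roles are reversed. The plant $L$ consists of $E$ and of the strings obtained from $E$ by replacing a final letter of $\Delta^{(j)}$ with another letter of $\Delta^{(j)}$. Both languages are regular. Let
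\[
  M=\{w\in L\mid P_j(w)\text{ is a prefix of }z^{(j)}\text{ for }j=1,2\}.
\]
By~\eqref{eqQueue}, $M$ consists of the prefixes of the two words above with $d_1d_2\cdots=z$. It is a solution, implemented by supervisors that enable the next letter of $z$ and no other letter.

We show that every solution $K$ is contained in $M$. Otherwise, let $s\sigma$ be a shortest string of $K\setminus M$. Then $\sigma$ is the $n$th letter of some supervisor $j$, and it differs from $z[n]^{(j)}$. Since $s\sigma$ is legal, this letter is free in the branch of $s$. Let $s'\in M$ be the string in the other branch that stops just before the $n$th letter of supervisor $j$.

If $j=1$, then $s$ contains $n-1$ letters of supervisor~2, and $s'$ contains at most $n-1$ by~\eqref{eqQueue}. If $j=2$, then $s'$ contains $n$ letters of supervisor~1, and $s$ contains at least $n$ by~\eqref{eqQueue}. In both cases, every non-mandatory decision used by $s'\sigma$ is used by $s\sigma$. Hence $s'\sigma\in K$. But $s'\sigma$ is illegal, a contradiction.

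Thus, $M$ is the greatest solution. It is regular if and only if $z$ is ultimately periodic. Both claims follow from Fact~\ref{factQueue}.
\end{IEEEproof}

\section{Computable Supervisors}
For covering patterns, it is enough to settle all decisions one after another. Every supervisor can run this process on its own, as in Algorithm~\ref{alg1}, and needs only finitely many steps for each of its decisions.

\begin{algorithm}[t]
\caption{Deciding whether $d\in S_i$}\label{alg1}
\begin{algorithmic}[1]
\Require a solvable instance $I$ satisfying~\eqref{eqChain}, a supervisor $i$, and a decision $d$ of $i$
\For{$(j,d')$ in a fixed enumeration of all supervisors and their decisions}
  \State Settle $d'$ for $j$, using the first suitable string
  \If{$(j,d')=(i,d)$} \Return whether $d\in B_i$ \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[Covering patterns]\label{thmCover}
For every solvable instance with a covering pattern, Algorithm~\ref{alg1} terminates on all decisions and defines an implementation of a maximal solution.
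\end{thm}
\begin{IEEEproof}
Each step terminates by Lemma~\ref{lemReg}. Let $I_0=I,I_1,\ldots$ be the instances produced when the loop is run forever. Let $B^n$ be the tuple of mandatory sets of $I_n$, and let $S_i=\bigcup_nB_i^n$. If $d$ is not mandatory right after it is settled, then no solution of a later instance uses it, and so it is never added. Hence the algorithm decides $S_i$.

Every $I_n$ is solvable, and so $L(B^n)\subseteq E$. A string uses finitely many decisions, and therefore $L(S)=\bigcup_nL(B^n)$ is a solution. Let $M\supseteq L(S)$ be a solution of $I$. It contains all strings chosen in the loop, and hence it is a solution of every $I_n$. By Lemma~\ref{lemSettle}, $D_i(M)\subseteq S_i$ for all $i$. Thus $M=L(S)$.
\end{IEEEproof}

We now prove the converse. In a non-covering pattern, two supervisors can verify a computation that a third one does not see. The difficulty is to relate this computation to what the third one does see. Its events may be visible to both of the others, in which case they synchronize the two copies and interrupt the check of Theorem~\ref{thmNonreg}. We therefore let a maximal solution choose the relation itself, and diagonalize against all computable choices. We first describe these choices combinatorially.

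The {\em nodes\/} are the words of $a^*b^*$. The {\em lines\/} are the {\em spine\/} $a^*$ and the {\em rows\/} $a^mb^+$, $m\ge0$. The nodes in the rows are {\em slots}. An {\em item system\/} is a computable infinite list of {\em items}, each of which is a {\em blocker\/} or a {\em token\/} with a label in $\{0,1\}$. For each $\sigma\in\{\pp,\rr,\sss\}$ (pass, row, slot), it has a decidable, symmetric and irreflexive relation of being {\em $\sigma$-rivals}. Any two distinct tokens are $\sss$-rivals.

A {\em move\/} is a triple $(x,u,\sigma)$ of an item, a node, and a symbol. All items may make $\pp$-moves at all nodes. Only tokens make $\rr$-moves, at nodes of the spine, and $\sss$-moves, at slots. A token {\em claims\/} row $m$ by an $\rr$-move at $a^m$, and {\em occupies\/} a slot by an $\sss$-move. A {\em placement\/} is a set $X$ of moves such that
\begin{itemize}
\item[(P1)] a token with a move at $a^mb^n$ has $\pp$-moves at all prefixes of $a^mb^n$ and, if $n\ge1$, claims row $m$;
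\item[(P2)] a blocker has at most one move on each line, and a token claims at most one row and occupies at most one slot;
\item[(P3)] two $\sigma$-rivals never have $\sigma$-moves at the same node.
\end{itemize}
A {\em predictor\/} for $X$ is a total function $g$ from slots to $\{0,1\}$ that maps every occupied slot to the label of its occupant.

\begin{lem}\label{lemGame}
There is an item system in which no maximal placement is decidable and has a computable predictor.
\end{lem}
\begin{IEEEproof}
We release the items in stages, and fix the rivalry of two items when the later one is released. Every blocker belongs to a {\em family\/} $e\in\mathbb N$, and every token has a {\em color}. Distinct blockers of one family are $\pp$-rivals, and tokens of different colors are $\rr$-rivals. The only other $\pp$- and $\rr$-rivalries are those declared below.

We view program $e$ as a candidate for computing both the membership in a placement $X$ and a predictor $g$. At stage $h$, we consider programs $e\le h$, nodes of length at most $h$, items already released, and answers given within $h$ steps. We do the following.

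{\em Step 1.} Release a new blocker in each family $e\le h$.

{\em Step 2.} For each blocker $\beta$ of family $e$ and each $m$ for which program $e$ is newly seen to assert $(\beta,a^m,\pp)\in X$, release $m$ tokens with label $0$. Each has a new color of its own and is a $\pp$-rival of $\beta$.

{\em Step 3.} A {\em witness\/} for $e$ consists of numbers $m<m'$ and $1\le n<n'$, tokens $x_0,\ldots,x_{m'-1}$, and blockers $\beta,\beta'$ of family $e$. Let $u=a^mb^n$, and let $c$ be the color of $x_m$. We require that no $e'\le e$ has acted on $c$, and that program $e$ asserts that
\begin{itemize}
\item[(W1)] $x_j$ claims row $j$, for every $j<m'$;
\item[(W2)] $\beta$ has a move at $a^{m'}$, $\beta'$ has a move at $a^mb^{n'}$, and neither has a move at a prefix of $u$;
\item[(W3)] no token of color $c$ released so far occupies $u$, and $g(u)=\ell$ for some $\ell\in\{0,1\}$.
\end{itemize}
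Call $e$ {\em served\/} if it has acted and, since its last action, no $e'<e$ has acted on the same color. The least unserved $e$ with a witness, if there is one, takes its first witness and {\em acts on $c$}. It releases $n'$ tokens of color $c$ and label $1-\ell$. They are $\pp$-rivals of $\beta$ and $\beta'$, and $\rr$-rivals of every $x_j$ with $j\ne m$.

This completes the construction. By induction on $e$, every $e$ acts finitely often. The indices acting on one color strictly decrease, and hence each color has finitely many tokens. Each token has at most two $\pp$-rivals.

Suppose that program $e$ decides a maximal placement $X$ and computes a predictor $g$ for it. We derive a contradiction in four parts.

{\em Every line carries infinitely many blockers of family $e$.} If each node of the line carries one, this follows from (P2). Otherwise, fix a node that carries none. By maximality, a blocker of family $e$ with no move on the line has a rival token with a $\pp$-move at that node. It suffices to show that there are finitely many such blockers. If the line is a row, all tokens with moves on it claim it and so have one color. There are finitely many of them, each with at most two $\pp$-rivals. If the line is the spine, the blocker receives no rivals in Step~2, and only finitely many blockers of family $e$ receive rivals in Step~3.

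{\em Every row is claimed.} Suppose that row $j$ is not. Blockers of one family stand at distinct nodes, so some blocker $\beta$ of family $e$ has a move at $a^m$ with $m>j$. The $m$ tokens released for this move in Step~2 can claim only rows below $m$, and no two of them claim the same row. Hence one of them claims no row. Giving it the $\pp$-moves at $\eps,a,\ldots,a^j$ and the claim of row $j$ yields a larger placement, a contradiction.

{\em The index $e$ is eventually served forever.} Otherwise, from some stage on, $e$ is unserved and no $e'\le e$ acts. The tokens of one color claim finitely many rows. Hence some row $m$ is claimed by a token of a color $c$ on which no $e'\le e$ ever acts. Some slot $u=a^mb^n$ is occupied by no token of color $c$. Only finitely many blockers of family $e$ have moves at prefixes of $u$, so the first part gives $\beta$ and $\beta'$ satisfying (W2), with $m'>m$ and $n'>n$. The second part gives the tokens $x_j$. These data form a witness at all large stages. Then some $e'\le e$ acts, a contradiction.

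{\em The placement is not maximal.} Consider the witness of the last action of $e$, and call the tokens released by this action {\em new}. No token of color $c$ is released later: larger indices may not act on $c$, and an action of a smaller one would leave $e$ unserved. By (W1), only tokens of color $c$ claim row $m$. No earlier token of color $c$ occupies $u$ by (W3). No new token does, because its label differs from $g(u)$. Thus, $u$ is unoccupied.

A new token has no move at $a^{m'}$ because of $\beta$. Because of the tokens $x_j$, it can therefore claim only row $m$. Because of $\beta'$, it can occupy only one of the first $n'-1$ slots of that row. Hence some new token $y$ occupies no slot. Add to $X$ the $\pp$-moves of $y$ at all prefixes of $u$, its claim of row $m$, and its $\sss$-move at $u$. Conditions (P1) and (P2) still hold. Condition (P3) holds for $\pp$ by (W2), and for $\sss$ because $u$ was unoccupied. It holds for $\rr$ because every $\rr$-rival of $y$ has another color or is an $x_j$ that claims another row. This contradicts the maximality of $X$.
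\end{IEEEproof}

\begin{thm}[Non-covering patterns]\label{thmNoncomp}
If $\T$ is not covering, there is a solvable plain instance with pattern $\T$ in which no maximal solution has a computable implementation.
\end{thm}
\begin{IEEEproof}
Choose $T,T',T''\in\T$ and number the supervisors so that $1\in T\setminus T'$, $2\in T'\setminus T$, and $3\in T''\setminus(T\cup T')$.

{\em Codes.} Let a Turing machine print one {\em record\/} for each item of Lemma~\ref{lemGame}. The record contains the number of the item, its kind and label, and, for each $\sigma$, the list of numbers of its earlier $\sigma$-rivals. Numbers are unary, and the record ends with a marker. Let $z$ be the trace given by Fact~\ref{factQueue}. The {\em code\/} $v_x$ of an item $x$ is the prefix of $z$ that ends with the marker of its record.

Let $V$ be the regular set of words over $\Delta$ that end with the marker and whose projection to $O$ has the format of a sequence of records. The prefixes of $z$ in $V$ are exactly the codes. Let $R_\sigma$ consist of the pairs $(v,v')\in V\times V$ such that
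\begin{itemize}
\item $v$ and $\iota\,\Theta(v')$ have different letters at some position, or
\item the number of the last record of $v'$ occurs in the $\sigma$-list of the last record of $v$.
\end{itemize}
A nondeterministic one-way two-tape automaton checks either condition. Hence there is a regular language of interleavings of $v^{(1)}$ and $v'^{(2)}$ that represents exactly the pairs of $R_\sigma$.

If $v\in V$ is not a code, then $(v,v)\in R_\sigma$. Indeed, by~\eqref{eqQueue}, the words $v$ and $\iota\,\Theta(v)$ differ at the first position where $v$ differs from $z$. For two codes, the first condition never holds. Thus, $(v_x,v_y)\in R_\sigma$ if and only if $y$ is an earlier $\sigma$-rival of $x$.

{\em The instance.} The copies $\Delta^{(1)}$ and $\Delta^{(2)}$ are observed by $T$ and $T'$, respectively. To {\em announce\/} a letter $d\in\{a,b\}$ means to execute three new events $d^{(1)}d^{(2)}d^{(3)}$, observed by $T$, $T'$, and $T''$, respectively. All these events are uncontrollable. The events $\pp,\rr,\sss$ are controlled by both supervisors 1 and~2, and the events $f_0,f_1$ by supervisor~3. These five events are unobservable, and there is no other control. An initial unobservable and uncontrollable event selects one of four branches.

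In the {\em test branch\/} for $\sigma\in\{\pp,\rr,\sss\}$, the plant generates a pair $(v,v')\in R_\sigma$, announces the letters of any node $u$, and executes $\sigma$. This last event is illegal.

In the {\em main branch}, the plant generates any $v\in V$, letter by letter in both copies. It then walks from the node $\eps$ through $a^*b^*$, announcing each step. The walk depends on the last record of $v$.
\begin{itemize}
\item For a blocker, the plant may execute $\pp$ once at each node. A second $\pp$ on the same line is illegal.
\item For a token, the first event at each node must be $\pp$. The plant may then execute $\rr$ if the node is on the spine, and $\sss$ if it is a slot. It may continue along its line in either case, but it may enter a row only directly after $\rr$. A second $\rr$ and a second $\sss$ are illegal. Directly after a legal $\sss$, it may also execute $f_0$ or $f_1$ and stop. The event $f_\ell$ is illegal unless $\ell$ is the label of the token.
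\end{itemize}
The plant stops after an illegal event, and all other strings are legal. Both languages are regular. The instance is solvable, because all illegal events are controllable. Whenever a controllable event is possible, the observations of supervisors 1, 2, and 3 encode exactly $(v,u)$, $(v',u)$, and $u$. Here $u$ is the current node, and $v'=v$ in the main branch.

{\em Solutions and placements.} Let $K$ be a solution. If a string of $K$ executes $\sigma\in\{\pp,\rr,\sss\}$ for a word $v$ at a node $u$, then supervisors 1 and~2 both enable $\sigma$ at $(v,u)$. The test branch then forces $v$ to be a code. Let $X(K)$ be the set of moves executed in this way. It satisfies (P1) by the form of the walks, and (P3) by the test branches. It satisfies (P2), because two offending moves could be executed on one walk. For $\sss$-moves, this uses that both would lie in the single row claimed. Hence $X(K)$ is a placement.

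Conversely, let $X$ be a placement. Let supervisors 1 and~2 enable exactly the moves of $X$. Let supervisor~3 enable $f_\ell$ exactly at the slots occupied by a token with label $\ell$. By (P2) and (P3), the closed-loop language $K(X)$ is legal, and by (P1), $X(K(X))=X$. The map $X\mapsto K(X)$ is monotone, and $K\subseteq K(X(K))$ for every solution $K$.

Let $K$ now be a maximal solution. It follows that $X=X(K)$ is a maximal placement and that $K=K(X)$. Suppose that $K$ has a computable implementation. Then $K$ is decidable. So is $X$, because a given move is the last event of only finitely many strings of the main branch, and these can be listed. At a slot occupied by a token with label $\ell$, supervisor~3 enables $f_\ell$ since $K=K(X)$, and disables $f_{1-\ell}$ since $K$ is legal. Its decision on $f_1$ is therefore a computable predictor for $X$. This contradicts Lemma~\ref{lemGame}.
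\end{IEEEproof}

Theorems~\ref{thmNested}, \ref{thmNonreg}, \ref{thmCover}, and~\ref{thmNoncomp} together give the classification.

\begin{cor}[Trichotomy]\label{corMain}
Let $\T$ be an observation pattern.
\begin{enumerate}
\item Every solvable instance with pattern $\T$ has a maximal solution with a finite-state implementation if and only if $\T$ is nested.
\item Every solvable instance with pattern $\T$ has a maximal solution with a computable implementation if and only if $\T$ is covering.
\end{enumerate}
In the positive cases, the implementation can be computed from the instance. Both equivalences also hold for plain instances alone.\hfill\IEEEQEDclosed
\end{cor}

\section{Noncomputable Supervisors}
We finally show that the obstacle is the local implementation of a maximal language, since the language itself can always be chosen decidable. A set has {\em PA degree\/} if it computes a total $\{0,1\}$-valued function that agrees with $\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. No such set is decidable. Every such set computes a member of every nonempty $\Pi^0_1$ class, that is, of every nonempty class of subsets of $\mathbb N$ defined by a computably enumerable list of finite Boolean conditions~\cite{Soare}.

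\begin{thm}\label{thmPA}
Every solvable instance has a decidable maximal solution $M$ such that every set of PA degree computes an implementation of $M$. Conversely, there is a plain instance with three supervisors, pairwise disjoint alphabets $\Sigma_i$, and $\Sigma_{c,i}\subseteq\Sigma_i$, which has a greatest solution all of whose implementations have PA degree.
\end{thm}
\begin{IEEEproof}
Enumerate $L$ by length, and accept a string if it is safe together with the strings accepted earlier. By Fact~\ref{factReg}, the set $M$ of accepted strings is decidable. It is safe, because each string of $\Inf(M)$ uses finitely many decisions. Every string of a solution containing $M$ is accepted in its turn. Applied to $\Inf(M)$, this shows that $M$ is a solution, and it also shows that $M$ is maximal.

Consider the tuples $S$ such that $B_i\cup D_i(M)\subseteq S_i$ for all $i$, and such that every $w\in L\setminus E$ uses a decision missing from some $S_i$. They form a nonempty $\Pi^0_1$ class. Each of them implements a solution containing $M$, and hence $M$ itself.

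For the converse, let a Turing machine dovetail the computations $\varphi_e(e)$ and print $\langle\,\ast^e\,\ell$ whenever it finds that $\varphi_e(e)=\ell\in\{0,1\}$. Take the instance built from this machine in the proof of Theorem~\ref{thmNonreg}, with $T=\{1\}$, $T'=\{2\}$, and greatest solution $M$. Add supervisor~3, which observes four new events $\rho,\kappa,f_0,f_1$ and controls $f_0$ and $f_1$.

In the copy branch, directly after a legal $\langle^{(2)}$, the plant may now execute $\rho$. It then continues as before, but inserts $\kappa$ after each legal $\ast^{(2)}$. After the next legal $\ell^{(2)}$ with $\ell\in\{0,1\}$, it executes $f_0$ or $f_1$ and stops. Only $f_\ell$ is legal.

In any solution, supervisors 1 and~2 also solve the original instance. Hence erasing the new events maps the solution into $M$. Let $M_3$ be the set of all legal strings that are mapped into $M$. It is a solution: supervisors 1 and~2 follow $z$, and supervisor~3 enables $f_\ell$ after $\rho\kappa^e$ exactly when $\varphi_e(e)=\ell$. Thus, $M_3$ is the greatest solution. If $\varphi_e(e)=\ell\in\{0,1\}$, every implementation of $M_3$ enables $f_\ell$ and disables $f_{1-\ell}$ after $\rho\kappa^e$. It therefore has PA degree.
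\end{IEEEproof}

\section{Conclusion}
For regular prefix-closed languages and conjunctive fusion, the observation pattern determines the resources that maximal permissiveness needs in the worst case. Finite automata suffice exactly for nested patterns, and terminating programs exactly for covering patterns. In both cases, the supervisors are built from infimal superlanguages. For the other patterns, no effective combination of infimal and supremal operations, and no other effective method, always yields optimal supervisors.

We have not estimated the running time of our constructions. The classification also concerns observation only. The proof of Theorem~\ref{thmNoncomp} uses unobservable events controlled by two supervisors, whereas Theorem~\ref{thmPA} needs no such events for three disjoint alphabets. A classification that also fixes who controls which events remains open.

\end{document}
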